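# Sharp Learning Guarantee for Multiclass Quantum AdaBoost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational quantum classifiers are often weak learners, and quantum AdaBoost combines them by a weighted vote. Wang, Wang, Qi and Dong stated a prediction error bound of order $n^{-1/2}$ for two classes and $n$ examples. We show that this bound is false without a further hypothesis, and we replace it by a fast-rate guarantee for any number $D$ of classes and arbitrary weighted errors. For circuits with $K$ trainable gates and a guaranteed margin $\gamma$, the error after enough rounds is $O\big(\frac Wn\ln(e+\frac nW)\big)$, where

$$W=\frac{K\ln K}{\gamma^2}+\frac{K\ln D}{\gamma}.$$

The number of classes thus costs only one power of $1/\gamma$, whereas the optimal VC bound for AdaBoost charges two. We prove a matching lower bound over a wide range of parameters. For fixed $K$, the exponent $2$ improves to the optimal $2K/(K+1)$. Finally, the multiclass algorithm is guaranteed to boost exactly when the bound on its weighted errors is below $1/D$.

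## I. Introduction

A learning algorithm is judged by its error on unseen data. To control this error, one must both fit the training set and limit the complexity of the fitted model. For models built from parameterized quantum circuits (PQCs), the complexity can be bounded through the number of trainable gates [1, 2]. Fitting is harder, because present circuits are shallow, noisy and difficult to optimize.

Ensemble methods address this difficulty. AdaBoost [3] trains a sequence of weak classifiers on reweighted data and lets them vote. Its standard multiclass forms are AdaBoost.M1 [3] and SAMME [4], and the latter has been used with PQCs [5, 6]. For two classes, Theorem 1 of Wang *et al.* [6] asserts that, with probability $1-\delta$,

$$R(h)\le e^{-2\sum_{t=1}^T(\frac12-\epsilon_t)^2}+12\sqrt{\frac{K\ln 7K}{n}}+4\sqrt{\frac Kn}+\sqrt{\frac{\ln(1/\delta)}{2n}},\tag{1}$$

where $\epsilon_t$ is the weighted error in round $t$. The multiclass case is studied there numerically, and the lack of a guarantee for it is noted in Ref. [7]. A more recent margin analysis of boosted noisy circuits also treats only two classes [8].

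The classical theory rests on margins [9, 10]. For binary voters of VC dimension $d$ and advantage $\gamma$, Høgsgaard [11] proved the bound $O\big(\frac{d}{\gamma^2n}\ln\frac{\gamma^2n}{d}\big)$, which matches the lower bound of Ref. [12]. For fixed $d$, the relevant dimension grows only like $\gamma^{-2d/(d+1)}$ [13, 14]. For $D$ classes, one can apply the margin theorem of Ref. [11] to the indicators of correct classification. Their VC dimension, the graph dimension, can be of order $K\ln(KD)$ for PQCs. This route gives the complexity $K\ln(KD)/\gamma^2$. It is also known that beating a random guess does not suffice for SAMME [15], although different algorithms work under suitably strengthened conditions [16].

In this paper we prove three results.

1. Theorem 1 is a guarantee for every $D$, every number of rounds and every sequence of weighted errors. It reduces the cost of the classes from $K\ln D/\gamma^2$ to $K\ln D/\gamma$. Already for $D=2$, its exponent $2K/(K+1)$ is smaller than the one supplied by the VC dimension.
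2. Theorem 2 shows that actual runs on noiseless circuits attain both terms of $W$, together with the logarithmic factor.
3. Theorem 3 shows that the boosting threshold of the multiclass algorithm of Ref. [6] is exactly $1/D$.

Section II describes the model. Section III presents the guarantee, Section IV its optimality, and Section V concludes. The proofs are in the Appendices.

## II. Quantum Classifier and Quantum AdaBoost

### A. Quantum Classifier

The training set $S=\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from a distribution $\mathcal D$. Each input $x$ is a quantum state $\rho(x)$, and labels lie in $[D]=\{1,\dots,D\}$. A PQC is a channel

$$\mathcal E_\theta=\mathcal V_K\,\mathcal R_K(\theta_K)\cdots\mathcal V_1\,\mathcal R_1(\theta_1)\,\mathcal V_0 .$$

Here $\mathcal R_k(\theta_k)$ is conjugation by $e^{-i\theta_kP_k/2}$ for a Pauli string $P_k$. The $\mathcal V_k$ are arbitrary fixed channels, so they may include noise. The number of qubits is unrestricted. We take $K\ge2$, adding an idle gate if necessary.

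Given disjoint projectors $\Pi_1,\dots,\Pi_D$, put $p_d(\theta,x)=\mathrm{Tr}[\Pi_d\mathcal E_\theta(\rho(x))]$. We rank the labels by decreasing $p_d$, breaking ties in favor of the smaller label. The classifier $h_\theta(x)$ returns the top label. As in Ref. [6], these probabilities are evaluated exactly. The prediction error of a classifier $h$ is $R(h)=\mathbb P_{\mathcal D}[h(x)\ne y]$.

### B. Quantum AdaBoost

We treat several algorithms together through an integer $2\le Q\le D$. For $0<\epsilon<1-1/Q$, define

$$\alpha(\epsilon)=\ln\frac{(Q-1)(1-\epsilon)}{\epsilon},\qquad \zeta(\epsilon)=Q\sqrt{\frac{\epsilon(1-\epsilon)}{Q-1}},\qquad \gamma(\epsilon)=\frac{2\ln(1/\zeta(\epsilon))}{\alpha(\epsilon)}.\tag{2}$$

**Algorithm 1.** Start with weights $w_1(i)=1/n$. For $t=1,\dots,T$:

1. Obtain from the weak learner a classifier $h_t=h_{\theta_t}$ with weighted error $\epsilon_t=\sum_iw_t(i)\mathbb I_{h_t(x_i)\ne y_i}<1-1/Q$.
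2. Set $\alpha_t=\alpha(\epsilon_t)$ and $w_{t+1}(i)=w_t(i)\exp[\alpha_t\mathbb I_{h_t(x_i)\ne y_i}]/[Q(1-\epsilon_t)]$.

Return $h=\arg\max_d\sum_t\alpha_t\mathbb I_{h_t=d}$, with any rule for ties. If some $\epsilon_t=0$, stop and return $h_t$.

The choice $Q=D$ is the $D$-class quantum AdaBoost of Ref. [6], and $Q=2$ is AdaBoost.M1. For $D=2$, both are binary AdaBoost. The weak learner may remember its earlier calls.

We call $\gamma(\epsilon)$ the *guaranteed margin*. It is positive exactly when $\epsilon<1/Q$. For $Q=2$, it is asymptotic to the advantage $\frac12-\epsilon$ as $\epsilon\to\frac12$.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. A subscript indicates dependence on a parameter.

## III. Learning Guarantee for Quantum AdaBoost on $D$-Class Classification

### A. The Binary Bound Revisited

We first show that Eq. (1) cannot hold as stated. Take one qubit in the state $e^{-ixY/2}|0\rangle$, with $x$ uniform on $(0,1)$. Let $y\in\{\pm1\}$ be an independent fair sign, so that every classifier has error $1/2$. One $Y$ rotation followed by a $Z$ measurement gives $h_\theta(x)=\operatorname{sgn}\cos(x+\theta)$. These classifiers include the two constants and the thresholds of both orientations.

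Any labeling of $n$ distinct points is a sum of at most $n$ such classifiers: one threshold for each sign change, and at most one constant. Under any weighting, one summand therefore has correlation at least $1/n$ with the labels. So a weak learner can always achieve $\epsilon_t\le\frac12-\frac1{2n}$. For $T=n^3$, the right side of Eq. (1) tends to $0$, while $R(h)=1/2$.

The proof in Ref. [6] treats the zero-one loss as a Lipschitz function, and it also removes a sign function from a Rademacher average. Neither step is valid. The example shows that the complexity term must depend on the run, and ours does so through a margin.

### B. Learning Guarantee

For $0<\mu\le1$, define

$$E_T(\mu)=\prod_{t=1}^T\zeta(\epsilon_t)\,e^{\mu\alpha_t/2},\qquad V(\mu)=\min\Big\{\frac{K\ln K}{\mu^2},\ \frac{C_K}{\mu^{2K/(K+1)}}\Big\}+\frac{K\ln D}{\mu},\tag{3}$$

with $E_T=0$ if the algorithm stops early. Also put

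$$\Delta(\mu)=\frac{V(\mu)\ln\big(e+n/V(\mu)\big)+\ln(1/\delta)}{n}.$$

Our main result is proved in Appendix B.

**Theorem 1.** *There are constants $C$ and $C_K$ such that the following holds for every PQC with $K$ trainable gates, every $\mathcal D$ and every $0<\delta<1$. With probability at least $1-\delta$ over $S$, simultaneously for all weak learners, all $T$ and all $\mu\in(0,1]$, the output of Algorithm 1 satisfies*

$$R(h)\le\Big(\sqrt{E_T(\mu)}+\sqrt{C\Delta(\mu)}\Big)^2.\tag{4}$$

*On the same event, if every $\epsilon_t\le\epsilon<1/Q$ and $\gamma=\gamma(\epsilon)$, then*

$$R(h)\le2\,\zeta(\epsilon)^{T/2}+C\Delta(\gamma).\tag{5}$$

*The first term is at most $2/n$ once $T\ge4\gamma^{-2}\ln n$.*

Like Eq. (1), the bound (4) depends on the run only through its weighted errors, and it covers noisy circuits. The value of $\mu$ may be chosen after training.

For a direct comparison, let $D=2$, $n\ge2$, and suppose that $\frac12-\epsilon_t\ge a>0$ in every round. The ratio $[\ln(1/\zeta(\epsilon))-2(\frac12-\epsilon)^2]/\alpha(\epsilon)$ is positive and continuous on $(0,\frac12-a]$, and it tends to $\frac12$ at $0$. Let $\mu>0$ be its infimum. Then $E_T(\mu)$ is at most $e^{-\mu\alpha_1/2}$ times the first term of Eq. (1). Using $(\sqrt u+\sqrt v)^2\le(1+\eta)u+(1+1/\eta)v$, we obtain

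$$R(h)\le e^{-2\sum_t(\frac12-\epsilon_t)^2}+C_a\frac{K\ln K\ln n+\ln(1/\delta)}{n}.$$

This keeps the training term of Eq. (1) and improves the rate from $n^{-1/2}$ to $(\ln n)/n$.

The main new ingredient is the last term of $V$. The question "is $y$ ranked above $d$?" has a complexity independent of $D$. The question "is $y$ ranked first?" does not. The answers differ only for voters who rank a third label first. We show that when such voters carry weight $B$, the available margin grows from $\mu$ to order $\mu+B$. It is therefore enough to estimate $B$ to within a constant fraction of $\mu+B$. This takes $O(1/\mu)$ sampled voters, and only these voters incur the cost $\ln D$.

## IV. Optimality of the Learning Guarantee

### A. Optimality in Gates, Classes and Samples

The following lower bound is proved in Appendix D.

**Theorem 2.** *Let $2\le Q\le D$, and let $\epsilon<1/Q$ satisfy $\gamma=\gamma(\epsilon)\le1/50$. Put $W=K\ln K/\gamma^2+K\ln D/\gamma$, and suppose that*

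$$n\ge W,\qquad K\ge25\ln n,\qquad 100\gamma^{-2}\ln n\le T\le\epsilon^3n/18.\tag{6}$$

*Then there are a noiseless PQC with $K$ trainable gates, a distribution, and a weak learner that always achieves $\epsilon_t\le\epsilon$, such that with probability at least $3/4$,*

$$R(h)\ge c\,\frac Wn\ln\Big(e+\frac nW\Big).$$

Together with Eq. (5), this determines the worst-case error at constant confidence, up to an absolute factor, throughout the range (6). Either term of $W$ can dominate there.

The exponent in Eq. (3) is optimal for every fixed $K$. For $D=2$, Lemma 6 below realizes the classifiers $\pm\operatorname{sgn}(1+u\cdot x)$ with $K$ gates, and hence every halfspace pattern on a finite subset of $\mathbb R^K$. Alon *et al.* [13] showed that, for small $a$, there are $m\ge c_Ka^{-2K/(K+1)}$ points in $\mathbb R^K$ on which every labeling and every weighting admit a halfspace of error at most $\frac12-a$. Learning an arbitrary labeling of $m$ points forces error $c\min\{1,m/n\}$ with constant probability, for any algorithm [17]. The VC dimension of this circuit exceeds $K$, so the exponent $2d/(d+1)$ is strictly larger.

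### B. The Boosting Threshold

The next result, proved in Appendix E, shows that the condition $\epsilon<1/Q$ and the factor $\zeta$ are both exact.

**Theorem 3.** *There are a noiseless PQC with two trainable gates and a distribution with the following property. For each $0<\epsilon<1-1/Q$, some weak learner with $\epsilon_t\le\epsilon$ behaves as follows, where $\alpha=\alpha(\epsilon)$ and $\gamma=\gamma(\epsilon)$.*

*(a) If $\epsilon<1/Q$ and $T$ is odd, then $\liminf_{n\to\infty}R(h)\ge\epsilon\,\zeta(\epsilon)^{T-1}$ almost surely.*

*(b) If $\epsilon=1/Q$, then with probability tending to $1$ as $n\to\infty$, we have $R(h)\ge1/(2Q)$ for every $T$.*

*(c) If $\epsilon>1/Q$, then $R(h)=1$ almost surely whenever*

$$\frac{2\alpha+3}{\alpha|\gamma|}<T\le\frac{\min\{\epsilon,1-\epsilon\}\,e^{-\alpha}\,n}{18}.$$

Letting $n\to\infty$ and then $\mu\to0$ in Eq. (4) gives the upper bound $\zeta(\epsilon)^T$. Part (a) matches it up to a factor independent of $T$.

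The experiments of Ref. [6] use $Q=D=4$. In that case, part (c) with $\epsilon=0.3$ applies for $61\le T\le n/420$. Thus Algorithm 1 can combine base classifiers of weighted accuracy at least $70\%$ into a classifier that is almost always wrong. Switching to $Q=2$ restores a guarantee for every $\epsilon<1/2$.

## V. Conclusion

We have corrected the learning guarantee for quantum AdaBoost, improved its rate, and extended it to any number of classes. In the range (6), its dependence on gates, classes, margin and sample size is optimal. The upper bound uses the circuit only through Lemma 1, so it also applies to classical scoring models that satisfy that lemma.

Our lower bounds are worst-case statements. They use adversarial weak learners, and Theorem 2 uses states whose outcome probabilities are very close together. They do not conflict with the good numerical performance reported in Ref. [6]. We leave open the exact rate outside the range (6) and the effect of a limited number of measurement shots.

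## Appendix A: Technical Lemmas

We use Sauer's lemma [18]: a family of subsets of $[m]$ with VC dimension at most $v\le m$ has at most $\sum_{j\le v}\binom mj\le(em/v)^v$ members.

A *comparison* is a triple $(x,y,d)$ with $d\neq y$. Let $c_\theta(x,y,d)$ be $1$ if $\theta$ ranks $y$ above $d$ on input $x$, and $0$ otherwise. We first count comparison patterns. Polynomial sign counting was applied to quantum circuits in Ref. [2].

**Lemma 1.** *On any $m\ge1$ comparisons, the functions $c_\theta$ produce at most $(44mK)^K$ patterns.*

*Proof.* Each $p_y-p_d$ is affine in every pair $(\cos\theta_k,\sin\theta_k)$. Choose one witness $\theta$ for each pattern. Shift the origin of each angle so that no witness has a coordinate equal to $\pi$ modulo $2\pi$. Substitute $u_k=\tan(\theta_k/2)$ and multiply by $\prod_k(1+u_k^2)$. This gives polynomials of degree at most $2K$ with the same signs.

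By Warren's theorem in the form of Ref. [19], $M\ge K$ polynomials of degree at most $\ell$ in $K$ variables have at most $(8e\ell M/K)^K$ sign patterns in $\{-,0,+\}^M$. Take $M=\max\{m,K\}$ and $\ell=2K$. ∎

An *ensemble* $\lambda$ is a finitely supported probability measure on parameters. Comparisons $z_1,\dots,z_m$ are *$\beta$-fat-shattered* if there are numbers $r_i$ such that every $\sigma\in\{\pm1\}^m$ has an ensemble with $\sigma_i(\mathbb E_\lambda c_\theta(z_i)-r_i)\ge\beta$ for all $i$. The next lemma follows the arguments of Refs. [13, 14].

**Lemma 2.** *The size of a $\beta$-fat-shattered sequence is at most $\min\{CK\ln K/\beta^2,\ C_K\beta^{-2K/(K+1)}\}$.*

*Proof.* Adding the inequalities for $\sigma$ and $-\sigma$ shows that

$$M(\sigma):=\max_\theta\Big|\sum_i\sigma_ic_\theta(z_i)\Big|\ge\beta m\quad\text{for every }\sigma.$$

By Lemma 1, the class $\{c_\theta\}$ has VC dimension at most $CK\ln K$. A class of VC dimension at most $d$, with $d\ge1$, satisfies $\mathbb E_\sigma M(\sigma)\le C\sqrt{dm}$ [18, Sec. 8.3]. This gives the first bound.

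Matoušek's theorem [20] states that if a set system has at most $Aj^K$ traces on every $j$ points, with $K>1$, then $\min_\sigma M(\sigma)\le C_{A,K}\,m^{1/2-1/(2K)}$. With Lemma 1, this gives the second bound. ∎

For an ensemble $\lambda$, let $F_d(x)=\lambda\{\theta:h_\theta(x)=d\}$.

**Definition 1.** An example $(x,y)$ is *$\mu$-safe* if $F_y(x)\ge(1+\mu)/2$. It is *lost* if $F_d(x)\ge F_y(x)$ for some $d\ne y$. For a sequence of examples, a set $J$ of indices is *realized* if some ensemble makes the examples in $J$ lost and all the others $\mu$-safe. Let $v(\mu)$ be the greatest length of a sequence on which every index set is realized.

The following lemma is the core of the paper. It is proved in Appendix C.

**Lemma 3.** *For $0<\mu\le1$, we have $v(\mu)\le CV(\mu)$.*

To turn this into a risk bound, we use Høgsgaard's idea of a ghost sample consisting entirely of errors [11]. Subsampling and a binomial sum allow for training examples that are not safe.

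**Lemma 4.** *Let $v\ge\max\{1,v(\mu)\}$ and $L=3v\ln(e+n/v)+\ln(1/\delta)$. With probability at least $1-\delta$, every ensemble satisfies*

$$\sqrt p\le\sqrt{r/n}+\sqrt{8L/n},$$

*where $p$ is the probability of a lost example under $\mathcal D$, and $r$ is the number of training examples that are not $\mu$-safe.*

*Proof.* Fix $N\in[n]$. Draw $N$ training examples without replacement, and $N$ fresh examples from $\mathcal D$. For $J\subseteq[N]$, form the sequence that has the fresh examples in the positions of $J$ and the training examples elsewhere. Let $\mathcal A_J$ be the event that $J$ is realized on this sequence. By Carathéodory's theorem, ensembles of bounded support suffice here, so the event is semialgebraic in the states and hence measurable.

Each such sequence has law $\mathcal D^N$. Therefore $\sum_J\mathbb P(\mathcal A_J)$ is the expected number of realized sets on an i.i.d. sequence. By Sauer's lemma, it is at most $(e+n/v)^{2v}$. Since $\ln n\le v\ln(e+n/v)$, Markov's inequality and a union bound give, with probability at least $1-\delta$,

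$$\sum_J\mathbb P(\mathcal A_J\mid S)\le e^L\quad\text{for all }N\in[n].$$

Fix such an $S$ and any ensemble, and put $q=\min\{1,r/(n-N+1)\}$. Each draw from $S$ is safe with conditional probability at least $1-q$. Hence $\mathbb P(\mathcal A_J\mid S)\ge p^{|J|}(1-q)^{N-|J|}$. Summing over $J$ gives $(1+p-q)^N\le e^L$. Since $\ln(1+u)\ge u/2$ on $[0,1]$,

$$p\le\frac r{n-N+1}+\frac{2L}N.$$

Let $a=\sqrt r$ and $b=\sqrt{2L}$. If $(a+b)^2\ge n$, the claim is trivial. Otherwise $nb/(a+b)\ge1$, and the choice $N=\lfloor nb/(a+b)\rfloor$ gives $p\le(a+2b)(a+b)/n\le(a+2b)^2/n$. ∎

**Lemma 5.** *The function $\gamma(\epsilon)$ is decreasing. For $\epsilon<1/Q$, we have $0<\gamma(\epsilon)\le\min\{1,\alpha(\epsilon)\}$.*

*Proof.* Equation (2) gives $\ln(1/\zeta)=\psi(\alpha/2)$, where $\psi(u)=\ln[(e^u+(Q-1)e^{-u})/Q]$. The function $\psi$ is convex, with $\psi(0)=0$ and $\psi(u)\le u$ for $u\ge0$. Thus $\gamma=\psi(\alpha/2)/(\alpha/2)$ increases with $\alpha$ and is at most $1$. Positivity follows from $\zeta<1$. For $Q=2$, the inequality $\psi(u)\le u^2/2$ gives $\gamma\le\alpha/4$. For $Q\ge3$ and $\epsilon<1/Q$, we have $\alpha>2\ln2>1\ge\gamma$. ∎

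## Appendix B: Proof of Theorem 1

Give $\theta_t$ a weight proportional to $\alpha_t$. Every example misclassified by $h$ is lost for this ensemble.

We bound the unsafe fraction by the usual calculation [9]. Let $g_t(i)=1$ if $h_t(x_i)=y_i$, and $g_t(i)=-1$ otherwise. Since $Q(1-\epsilon_t)=\zeta(\epsilon_t)e^{\alpha_t/2}$, the identity $\sum_iw_{T+1}(i)=1$ reads

$$\frac1n\sum_i\exp\Big[-\frac12\sum_t\alpha_tg_t(i)\Big]=\prod_t\zeta(\epsilon_t).$$

An example that is not $\mu$-safe has $\sum_t\alpha_tg_t(i)<\mu\sum_t\alpha_t$. Therefore $r/n\le E_T(\mu)$. After an early stop, we use the ensemble concentrated on $\theta_t$, for which $r=0$.

Apply Lemmas 3 and 4 at each margin $2^{-j}$, $j\ge0$, with failure probability $\delta2^{-j-1}$. The extra term $(j+1)\ln2$ is at most $V(2^{-j})$. Given $\mu$, choose $j$ with $\mu/2<2^{-j}\le\mu$. Then $E_T(2^{-j})\le E_T(\mu)$ and $V(2^{-j})\le4V(\mu)$. Since $v\ln(e+n/v)$ is increasing and grows at most linearly in $v$, Eq. (4) follows.

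Now suppose that every $\epsilon_t\le\epsilon$. By Lemma 5,

$$\zeta(\epsilon_t)e^{\gamma\alpha_t/4}\le e^{-\gamma\alpha_t/4}\le e^{-\gamma\alpha(\epsilon)/4}=\zeta(\epsilon)^{1/2}\le e^{-\gamma^2/4}.$$

Taking $\mu=\gamma/2$ in Eq. (4) gives Eq. (5) and the last assertion. ∎

## Appendix C: Proof of Lemma 3

Suppose that every $J\subseteq[m]$ is realized on $(x_i,y_i)_{i\le m}$, by an ensemble $\lambda_J$. We attach a short record to each $J$ by sampling voters, a technique that goes back to Ref. [9]. We then show that few sets can share a record.

*Step 1: two inequalities.* Fix $J$ and an example $(x,y)=(x_i,y_i)$. For $d\ne y$, put

$$G_d=\mathbb E_{\lambda_J}c_\theta(x,y,d),\qquad B_d=G_d-F_y.$$

Thus $B_d$ is the probability that a voter ranks $y$ above $d$ but does not rank $y$ first. If the example is safe, then

$$G_d\ge\tfrac12+\tfrac\mu2+B_d\quad\text{for every }d\ne y.\tag{7}$$

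If $F_d\ge F_y$, then $G_d-B_d=F_y\le F_d\le1-G_d$, so

$$G_d\le\tfrac12+\tfrac12B_d.\tag{8}$$

*Step 2: sampling.* Draw two independent batches of $s=\lceil10500/\mu\rceil$ parameters from $\lambda_J$. Call $i$ *flagged* if fewer than $45\%$ of the first batch vote for $y_i$. Let $d_i$ be the wrong label with the most votes in the first batch, taking the smallest in case of a tie. Let $\widehat B_i$ be the empirical estimate of $B_{d_i}$ from the second batch, and set

$$r_i=\tfrac12+\tfrac34\widehat B_i+\tfrac\mu4.$$

Call $i$ *regular* if one of the following holds:

- $i$ is flagged and $i\in J$;
- $i$ is unflagged, $i\notin J$, and $G_{d_i}\ge r_i+\mu/8$;
- $i$ is unflagged, $i\in J$, and $G_{d_i}\le r_i-\mu/8$.

Condition on the first batch and write $B=B_{d_i}$. Chebyshev's inequality gives

$$\mathbb P\Big[|\widehat B_i-B|>\frac B3+\frac\mu6\Big]\le\frac{B/s}{(B/3+\mu/6)^2}\le\frac9{2s\mu}.$$

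Outside this event,

$$\tfrac12+\tfrac12B+\tfrac\mu8\le r_i\le\tfrac12+B+\tfrac{3\mu}8.\tag{9}$$

We distinguish three cases, using Chebyshev's inequality in each.

1. Suppose that $i\notin J$. Then $F_y>1/2$, so $i$ is flagged with probability at most $100/s$. If it is unflagged and Eq. (9) holds, it is regular by Eq. (7).
2. Suppose that $i\in J$ and $F_y\le0.4$. Then $i$ is flagged, and hence regular, except with probability $100/s$.
3. Suppose that $i\in J$ and $F_y>0.4$. Some $d\ne y$ has $F_d\ge F_y$, and the remaining labels share less than $0.2$ of the vote. The variable $\mathbb I_{h_\theta(x)=d}-\mathbb I_{h_\theta(x)\notin\{y,d\}}$ has mean above $0.2$ and variance at most $1$. Its sample mean is therefore positive, forcing $d_i=d$, except with probability $25/s$. If $d_i=d$ and Eq. (9) holds, then $i$ is regular by Eq. (8).

Each index is thus irregular with probability at most $105/(s\mu)\le1/100$. For every $J$, fix a draw whose set $U$ of irregular indices has size at most $m/100$.

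*Step 3: counting.* The *record* of $J$ consists of the label rankings that the $2s$ sampled parameters produce on $x_1,\dots,x_m$, together with $U$ and $J\cap U$. One parameter's rankings are determined by at most $mD^2$ comparisons. By Lemma 1, the number of records is at most

$$(44mKD^2)^{2sK}\,(200e)^{m/100}.$$

A record determines the flags, the labels $d_i$ and the thresholds $r_i$. It also determines $J$ outside the set $I$ of regular unflagged indices.

Let $f$ be the bound of Lemma 2 for $\beta=\mu/8$. If the sets $J$ with a common record shatter $I'\subseteq I$, then the comparisons $(x_i,y_i,d_i)_{i\in I'}$ are $\mu/8$-fat-shattered, with thresholds $r_i$. Hence $|I'|\le f$.

If $m<100f$, we are done. Otherwise, Sauer's lemma allows at most $(100e)^{m/100}$ sets per record, so

$$m\ln2\le2sK\ln(44mKD^2)+0.12\,m.$$

This gives $m\le4sK\ln(44mKD^2)$. Since $m\le a\ln(bm)$ implies $m\le2a\ln(2ab)$, we obtain

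$$m\le C\Big(\frac{K\ln D}\mu+\frac K\mu\ln\frac K\mu\Big).$$

The last summand is at most $3K\ln K/\mu^2$. It is also at most $C_K\mu^{-4/3}\le C_K\mu^{-2K/(K+1)}$, because $K\ge2$. Hence $m\le CV(\mu)$. ∎

## Appendix D: Proof of Theorem 2

We first construct a circuit that is programmed by its input state. A polynomial is *multi-affine* if it has degree at most one in each variable.

**Lemma 6.** *For every $K$ and $D$, there is a noiseless PQC with $K$ trainable gates with the following property. For any real multi-affine $q_1,\dots,q_D$ on $\mathbb R^K$ and any sufficiently small $\eta>0$, some input state gives*

$$p_d=\frac1D+\frac\eta{2D}\Big(\prod_k\cos\theta_k\Big)\big(q_d(u)-\bar q(u)\big),\qquad u_k=\tan\theta_k,\quad \bar q=\frac1D\sum_dq_d .$$

*In particular, $h_\theta=\arg\max_dq_d(u)$ when all $|\theta_k|<\pi/2$. Adding $\pi$ to $\theta_1$ has the effect of negating every $q_d$.*

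*Proof.* Use $K$ qubits and a label register of $\lceil\log_2D\rceil$ qubits. Apply $e^{-i\theta_kY/2}$ to qubit $k$. Then shift the label by one modulo $D$, controlled on the $K$ qubits having odd parity. Finally, measure the label register.

Put $f_d=\sum_{j\le d}(q_j-\bar q)$, so that $f_0=f_D=0$. Form a traceless operator $A_d$ from $f_d$ by replacing each monomial $\prod_{k\in J}u_k$ with the tensor product having $-X$ on $J$ and $Z$ elsewhere. For small $\eta$, the operators $\rho_d=2^{-K}(I+\eta A_d)$ are states. Take the input $\frac1D\sum_d\rho_d\otimes|d\rangle\langle d|$.

In the Heisenberg picture, the rotations turn $Z^{\otimes K}$ into $\bigotimes_k(\cos\theta_kZ-\sin\theta_kX)$. Its expectation in $\rho_d$ is $e_d=\eta f_d(u)\prod_k\cos\theta_k$. Hence $p_d=\frac1D\big(\frac{1+e_d}2+\frac{1-e_{d-1}}2\big)$, as claimed. ∎

Next we store a *key* $\kappa\in\{0,1\}^{\lfloor K/2\rfloor}$ and a *memory* $b\in\{0,1\}^s$ in the parameters. An *instruction* is "output 1", "output 2", or a read instruction. We use two types of read instruction:

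- Type I, for $j\in[s]$ and $\beta\in\{0,1\}$: output $1$ if $b_j=\beta$, and $2$ otherwise.
- Type II, for $j\in[s]$: output $1$ if $b_j=0$, and some label at least $3$ otherwise.

The first construction below uses disjoint recovery sets, as in codes for private information retrieval [21]. The second adapts the idea of storing $\log D$ bits in the winning label [22].

**Lemma 7.** *Let $K\ge16$, and fix one type. There are a memory size $s$ and parameters $\theta(\kappa,b)$ with the following property. For any assignment of one instruction to each key, some input state makes $h_{\theta(\kappa,b)}$ execute the instruction assigned to $\kappa$. For Type I, one can take $cK\ln K\le s\le K\ln K$. For Type II and $D\ge4$, one can take $cK\ln D\le s\le K\ln D$.*

*Proof.* Set the first $\lfloor K/2\rfloor$ variables $u_k$ equal to the bits of $\kappa$. The indicator of a key is multi-affine in these variables. By Lemma 6, it suffices to implement each instruction by multi-affine scores in the remaining variables. Constant outputs are immediate.

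*Type I.* Choose a prime $p$ with $\sqrt K/4\le p\le\sqrt K/2$. For each $z\in\mathbb F_p^2$, store an integer $v_z\in\{0,\dots,p\}$, which encodes $\lfloor\log_2(p+1)\rfloor$ bits. For each of the $p^2$ nonvertical lines, store the real sum of the $v_z$ on it. This uses $2p^2\le K/2$ variables.

Each of the $p$ nonvertical lines through $z$ expresses $v_z$ as the line sum minus the other entries. These $p$ linear forms involve disjoint sets of variables. Their products therefore represent $v_z,v_z^2,\dots,v_z^p$ by multi-affine polynomials. By interpolation, every function of $v_z$ has such a representation. Let $q_1$ be $+1$ or $-1$ according to the required output, let $q_2=-q_1$, and let all other scores be $0$. Here $s=p^2\lfloor\log_2(p+1)\rfloor$.

*Type II.* Put $\ell=\lfloor\log_2(D-2)\rfloor$. Store $\lfloor K/4\rfloor$ integers $v\in\{0,\dots,2^\ell-1\}$, each as a pair of variables $(v,v^2)$. To read a bit of $v$, give label $1$ the score $0$. For each $0\le i<2^\ell$ having that bit equal to $1$, give label $3+i$ the score $\frac12-(v-i)^2$, which is affine in the pair. Give every other label the score $-1$. Here $s=\lfloor K/4\rfloor\ell$. ∎

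We also need to keep the coefficients $\alpha_t$ almost constant. Suppose that at least $n/2$ training examples, called *clock examples*, occupy distinct positions on a circle. A round follows the *clock rule* if:

- the clock examples have total weight greater than $\epsilon$;
- the misclassified non-clock examples have total weight at most $\epsilon$;
- the misclassified clock examples form a consecutive run, which starts where the previous run ended and is as long as $\epsilon_t\le\epsilon$ permits.

**Lemma 8.** *Let $0<\epsilon<1-1/Q$, $\alpha=\alpha(\epsilon)$, $\gamma=\gamma(\epsilon)$ and $\bar\epsilon=\min\{\epsilon,1-\epsilon\}$. Suppose that $t\le T\le\bar\epsilon e^{-\alpha}n/18$ and that rounds $1,\dots,t$ follow the clock rule. Then $\alpha\le\alpha_\tau\le\alpha+1/T$ for all $\tau\le t$, and every training example satisfies*

$$w_{t+1}(i)\le\frac en\exp\Big[-\frac\alpha2\sum_{\tau\le t}\big(g_\tau(i)-\gamma\big)\Big].\tag{10}$$

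*Proof.* Assume the bound on the coefficients before round $\tau$. The numbers of mistakes on any two clock examples differ by at most one. Their weights therefore differ by a factor of at most $e^{\alpha+1}$, and each weight is at most $\omega=2e^{\alpha+1}/n\le\bar\epsilon/(3T)$. Maximality of the run gives $\epsilon-\omega<\epsilon_\tau\le\epsilon$. Hence

$$0\le\alpha_\tau-\alpha\le\frac\omega{\epsilon_\tau}+\frac\omega{1-\epsilon}\le\frac{5\omega}{2\bar\epsilon}\le\frac1T.$$

Each normalizing factor is at least $Q(1-\epsilon)=e^{\alpha(1-\gamma)/2}$. Multiplying the updates gives Eq. (10). ∎

We now prove Theorem 2. The use of random voters to mislabel unseen points follows Refs. [12, 23].

*The distribution.* If the first term of $W$ is at least the second, use Type I, and let $r$ be the largest odd integer not exceeding $1/(300\gamma^2)$. Otherwise $D\ge4$, and we use Type II with $r=\lfloor1/(50\gamma)\rfloor$. In both cases $cW\le sr\le W\le n$. Put

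$$\xi=\frac n{sr}\ge1,\qquad M=\Big\lceil\frac{200\,r\xi}{\ln(e+\xi)}\Big\rceil.$$

Every input has label $1$. With probability $3/4$, the input is uniform on a circle of $n^3$ clock points. With probability $1/4$, it is uniform on $s$ blocks of $M$ *bulk points* each. Except with probability $e^{-n/8}+1/n$, the sample contains at least $n/2$ clock examples, all distinct.

The number of unseen points in a given block has mean

$$M\Big(1-\frac1{4sM}\Big)^n\ge M(e+\xi)^{-1/200}\ge100r.$$

Its variance is at most its mean, because the indicators are pairwise negatively correlated. A block thus has fewer than $r$ unseen points with probability at most $1/25$. Except with probability $2/25$, at least half of the blocks have $r$ or more. In each such block, call the first $r$ unseen points *targets*. The targets then have total probability at least

$$\frac r{8M}\ge c\,\frac Wn\ln\Big(e+\frac nW\Big).\tag{11}$$

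*The states and the weak learner.* The key encodes a round $t\le T\le n$ and an arc of the circle. There are at most $n^7$ possibilities, which fit because $K\ge25\ln n$. A clock point outputs $2$ if it lies in the arc, and $1$ otherwise.

The instruction of a bulk point depends only on $t$. For $t\le t_0=\lceil6\gamma^{-1}\ln n\rceil$, it is "output 1". For $t>t_0$, we draw the instructions at random, independently over rounds and points and independently of $S$. For a point in block $j$, they are as follows.

- *Type I.* Draw a fair bit $\beta$. With probability $3\gamma$, the instruction is "output 1". Otherwise it is the read instruction $(j,\beta)$. The learner sets $b_j$ opposite to the majority of the bits $\beta$ drawn for the targets in block $j$.
- *Type II.* The instruction is "output 1", "output 2" or "read $j$", with probabilities $\frac12-3\gamma$, $\frac12-2\gamma$ and $5\gamma$. The learner sets $b_j=1$ exactly when some target in block $j$ has a read instruction.

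In blocks without targets, $b_j=0$. Lemma 7 supplies the input states, which can be made distinct by varying $\eta$. The learner chooses the arc by the clock rule. If that is impossible, it returns the classifier with $t=1$ and an empty arc, which is always correct. Thus $\epsilon_t\le\epsilon$ holds on every sample.

*Expected votes.* Condition on the sampled positions, and let $t>t_0$. For a seen bulk point, let $g_t=\pm1$ record whether its instruction gives the correct label. For a target, let $\ell_t$ be $1$, $-1$ or $0$ according as its instruction gives label $1$, label $2$ or another label. For each point, these variables are independent over rounds. We claim that

$$\mathbb Eg_t\ge3\gamma,\qquad\mathbb E\ell_t\le-\gamma.\tag{12}$$

For Type I, a seen point's bit is independent of $b_j$, so $\mathbb Eg_t=3\gamma$. A sum of $r$ fair signs has expected absolute value at least $\sqrt{r/3}$, by its second and fourth moments. By symmetry among the targets, $\mathbb E\ell_t\le3\gamma-(1-3\gamma)/\sqrt{3r}\le-\gamma$.

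For Type II, a target that reads always outputs a label at least $3$, so $\mathbb E\ell_t=-\gamma$. Also $\mathbb P(b_j=1)\le5\gamma r\le1/10$. A seen point is therefore correct with probability at least $\frac12-3\gamma+4.5\gamma$. This proves Eq. (12).

*Concentration.* Hoeffding's lemma gives $\mathbb Ee^{-4\gamma(g_t-\gamma)}\le1$. So for a fixed seen point and a fixed $t$, the sum $\sum_{t_0<\tau\le t}(g_\tau-\gamma)$ falls below $-\gamma^{-1}\ln n$ with probability at most $n^{-4}$. Except with probability $n^{-2}$, all seen bulk points therefore satisfy

$$\sum_{\tau\le t}(g_\tau-\gamma)\ge(1-\gamma)t_0-\frac{\ln n}\gamma\ge\frac{2\ln n}\gamma\qquad(t_0\le t\le T).\tag{13}$$

Next, $t_0\le0.07\gamma T$. By Hoeffding's inequality, except with probability $ne^{-\gamma^2T/32}\le n^{-2}$, all targets satisfy

$$\sum_{t\le T}\ell_t\le t_0-\gamma(T-t_0)+\frac{\gamma T}4\le-\frac{\gamma T}2.\tag{14}$$

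*The run.* Assume that none of the exceptional events occurs. Since $e^\alpha\le\epsilon^{-2}$, Eq. (6) implies the condition on $T$ in Lemma 8. We check by induction that every round follows the clock rule.

In the first $t_0$ rounds, the bulk is classified correctly, so its total weight stays at most $1/2$. For $t\ge t_0$, Eqs. (10) and (13), together with $\alpha\ge\gamma$, bound the total bulk weight in round $t+1$ by $e/n\le\epsilon$. In both cases the rule can be followed, because $\epsilon<1/2$.

By Lemma 8 and Eq. (14), every target satisfies

$$\sum_t\alpha_t\ell_t\le1-\frac{\alpha\gamma T}2\le1-\frac{\gamma^2T}2<0.$$

Label $2$ thus outvotes label $1$ on every target, and Eq. (11) bounds $R(h)$ from below.

Since $n\ge W\ge2500$, the exceptional probabilities add up to less than $1/4$. By averaging, some fixed choice of instructions succeeds with probability at least $3/4$ over $S$. ∎

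## Appendix E: Proof of Theorem 3

Let $x$ be uniform on $(0,1)$, viewed as a circle, and let the label always be $1$. Apply Lemma 6 with $K=2$, with $q_1=-q_2=(x-u_1)(x-u_2)$, and with all other scores $0$. For any arc, some classifier then outputs $2$ on the arc and $1$ elsewhere, apart from the endpoints. We place endpoints away from sample points.

*(a)* The learner errs on an interval $I_t=(0,a_t)$ in odd rounds and on $I_t=(1-a_t,1)$ in even rounds. It includes as many examples as $\epsilon_t\le\epsilon$ allows. By the Glivenko–Cantelli theorem and induction on $t$, the numbers $a_t$ and $\epsilon_t$ converge almost surely to those of the same process run on Lebesgue measure. In that process $\epsilon_t=\epsilon$, and we analyze it directly.

After round $t$, the complement of $I_t$ has weight $1/Q>\epsilon$. Hence $I_{t+1}$ is disjoint from $I_t$. In round $t+2$, the interval $I_t$ then has weight

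$$\frac{1-1/Q}{Q(1-\epsilon)}=\frac\epsilon{\zeta(\epsilon)^2}>\epsilon.$$

So $I_{t+2}\subset I_t$. All points of $I_t$ have the same history at that time, and therefore $a_{t+2}=\zeta(\epsilon)^2a_t$. Since $a_1=\epsilon$, we get $a_T=\epsilon\,\zeta(\epsilon)^{T-1}$. On $I_T$, label $2$ receives $(T+1)/2$ of the $T$ equal votes. This strict majority persists for large $n$.

*(b)* Here $Q\ge3$. The learner errs on $I=(0,1/(2Q))$ in odd rounds and on its complement in even rounds. With probability tending to $1$, we have $0<\epsilon_1<1/Q$. If this fails, the learner returns the constant classifier $1$ instead.

After each update, the correctly classified examples have weight $1/Q$. Thus $\epsilon_t=1/Q$ for $t\ge2$, and $\alpha_1>\alpha_2=\alpha_3=\cdots>0$. Label $2$ therefore wins on $I$ for every $T$.

*(c)* Treat all examples as clock examples and follow the clock rule, laying the arcs end to end. Some example has $w_{T+1}(i)\ge1/n$. For this example, Eq. (10) gives $\alpha\sum_tg_t(i)\le\alpha\gamma T+2$.

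Apart from endpoints, the numbers of arcs covering any two points differ by at most one. Write $g_t(x)=\pm1$ for the correctness of $h_t$ at $x$. Since $\sum_t(\alpha_t-\alpha)\le1$ and $\gamma<0$, almost every $x$ satisfies

$$\sum_t\alpha_tg_t(x)\le-\alpha|\gamma|T+2\alpha+3<0.$$

All wrong votes go to label $2$, so $R(h)=1$. ∎
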